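# Tight Bounds on the Price of Unbiased Edge Noise in Cost-aware Viral Marketing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Viral marketing algorithms run on estimated edge weights. Nguyen, Thai and Dinh reported that BCT, their algorithm for *Cost-aware Targeted Viral Marketing* (CTVM), loses less than 5% on a real network under zero-mean noise. We determine how much robustness can be guaranteed on $n$-node networks with arbitrary seed costs. Each weight is observed once, through an independent unbiased estimate confined to a known interval. Under the Linear Threshold model, suppose that benefits are uniform, the intervals have a fixed relative width $\sigma\le 3/4$, and their upper ends are valid weights. The best ratio attainable with constant probability is then exactly $n^{-1/\lambda\pm o(1)}$, where $1-e^{-\sigma\lambda}=\sigma(\lambda-1)$. For $\sigma=0.2$ this is about $n^{-0.283}$. Under the Independent Cascade model, suppose that the intervals have log-odds width $\tau\le1/4$ and the optimum is at least a $1/n$ fraction of the total benefit. The best expected ratio is then $n^{-\Theta(\tau)}$, up to constant factors. The lower bounds hold against unlimited computation, and the algorithms take polynomial time for every budget. In these two settings, a constant ratio is possible exactly when $\sigma=O(1/\ln^2 n)$ and $\tau=O(1/\ln n)$, respectively.

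**Index Terms**—Viral Marketing, Influence Maximization, Noise, Lower Bounds.

## 1 Introduction

The *Influence Maximization* (IM) problem of Kempe et al. [1] asks for $k$ seed users with the largest expected reach under the *Linear Threshold* (LT) or *Independent Cascade* (IC) model. Nguyen, Thai and Dinh [2] observed that the best-connected users are often unaffordable. They introduced CTVM, in which every user has a cost and a benefit, and gave the approximation algorithm BCT.

The guarantee of BCT assumes exact edge weights. To test this assumption, [2, Sec. 5.2.4] adds zero-mean noise to the weights of one network, selects seeds on the noisy copy, and evaluates them on the original. The loss is below 5%. We ask whether this observation can be turned into a theorem, for BCT or for any other algorithm.

There is reason for hope, since independent unbiased errors give an unbiased estimate of the benefit of each fixed seed set. However, an optimizer favors sets whose benefit is overestimated [11], and it has exponentially many sets to choose from. We show that with seed costs this effect forces a polynomial loss, and we find its exponent.

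Our contributions are the following. The noise levels $\sigma$ and $\tau$ are defined in Section 2.

- **The exact exponent under LT.** For uniform benefits and fixed $\sigma\le3/4$, no algorithm beats the ratio $n^{-1/\lambda+o(1)}$ with constant probability. Here $1/\lambda\sim\sqrt{\sigma/2}$ as $\sigma\to0$. A one-line reweighting, followed by any constant-factor solver, attains this exponent. Without reweighting, the exponent grows by at most $2\sigma$.
- **The order of the exponent under IC.** No algorithm has expected ratio above $7n^{-\tau/25}$, even when every node is affordable. For $\tau\le1/4$ and an optimum of at least a $1/n$ fraction of the total benefit, we achieve $(1-1/e-\epsilon)n^{-22\tau}$ in polynomial time.
- **An analysis that does not depend on the budget.** Our IC algorithm adds further noise, solves many perturbed copies, and averages the answers. An interpolation argument bounds the true benefit of the average without a union bound over seed sets.

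**Related works.** Reverse influence sampling is due to Borgs et al. [3]. With exact weights, IM can now be approximated in nearly linear time for every budget [4], [5]. Goyal et al. [6] tested random perturbations experimentally.

He and Kempe [7] showed that adversarial errors can be ruinous. They also noted that random noise can be absorbed into the edge probabilities. That remark applies when the true weights are a random perturbation of the known ones. In our setting the direction is reversed, so the chosen seeds depend on the errors.

The closest published guarantee that we know for arbitrary graphs is due to Chen et al. [8, Lemma 5]. For IM under IC, it bounds the loss from adversarial errors of relative width $\sigma$ by a factor $(1-\sigma)^n$, which is constant only for $\sigma=O(1/n)$. Other work assumes many independent simulations of the diffusion [9], or independent noise on the value of each set [10]. Table 1 gives a comparison.

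**TABLE 1:** Approximation ratios under noise, up to constant factors, with the restrictions stated above.

| Source | Problem | Errors | Achievable | Best possible |
|---|---|---|---|---|
| [8] | IM, IC | adversarial | $(1-\sigma)^n$ | |
| [2] | IC | zero-mean | experiments only | |
| This paper | CTVM, LT | independent, unbiased | $n^{-1/\lambda-o(1)}$ | at most $n^{-1/\lambda+o(1)}$ |
| This paper | CTVM, IC | independent, unbiased | $n^{-22\tau}$ | at most $n^{-\tau/25}$ |

We borrow several tools. Lemma 3 adapts the martingale proof of Lundberg's inequality [12]. Lemma 2 combines pipage rounding [13] with partial enumeration [14], and the concave relaxation in it was used for stochastic coverage in [15]. Averaging over perturbed inputs is the idea of bagging [16]. We also use the level-1 inequality [17] and the bound on Stein kernels of strongly log-concave densities [18].

**Organization.** Section 2 defines the noise model. Section 3 presents the algorithms, and Section 4 analyzes them. Section 5 proves the lower bounds, and Section 6 concludes. Deferred proofs are in the appendices.

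## 2 Models and Problem Definitions

### 2.1 Model and Problem Definition

Let $G=(V,E,c,b,w)$ be a directed network with $n\ge5$ nodes, costs $c(v)\ge0$, benefits $b(v)\ge0$ and weights $w_e\in[0,1]$. We use the live-edge form of both models [1]. Under IC, each edge $e$ is live independently with probability $w_e$. Under LT, each node $v$ independently selects at most one live incoming edge, taking $(u,v)$ with probability $w_{(u,v)}$.

For weights $p$, let $\mathbb B_p(S)$ be the expected total benefit of the nodes reachable from $S$ along live edges. This function is monotone and submodular. Write $\mathbb B=\mathbb B_w$ and $\Gamma=\sum_v b(v)$. Given a budget $B$, let $S^*$ maximize $\mathbb B(S)$ subject to $c(S)\le B$, and assume that $\mathsf{OPT}=\mathbb B(S^*)>0$.

Throughout, $R$ is an upper bound on $\Gamma/\mathsf{OPT}$. We may take $R=n$ if benefits are *uniform* ($b\equiv1$) or if every node is affordable.

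**Definition 1** (Noisy CTVM). *Each edge has a fixed interval $[l_e,r_e]\subseteq[0,1]$ and a random estimate $\hat w_e\in[l_e,r_e]$. The estimates are independent and $\mathbb E\hat w_e=w_e$. Their distributions are otherwise unknown. Given $V,E,c,b,B$, the intervals and $\hat w$, find $\hat S$ with $c(\hat S)\le B$ so as to maximize the ratio $\mathbb B(\hat S)/\mathsf{OPT}$.*

We measure noise as follows.

- An LT instance has *level $\sigma$* if $l_e\ge(1-\sigma)r_e$ for all $e$. As in [7], we require $\sum_u r_{(u,v)}\le1$ for all $v$, so that every possible estimate is a valid LT instance. Edges with $r_e=0$ are deleted.
- An IC instance has *level $\tau$* if every interval is $\{0\}$, is $\{1\}$, or lies in $(0,1)$ and satisfies $\operatorname{logit}r_e-\operatorname{logit}l_e\le\tau$.

Here $\operatorname{logit}p=\ln\frac p{1-p}$, with inverse $s(y)=1/(1+e^{-y})$. The two measures are comparable away from weight 1. For example, if $r_e\le1/2$, relative width $\sigma$ implies log-odds width at most $\ln\frac{1+\sigma}{1-\sigma}$.

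**Lemma 1.** *For $0<\sigma\le3/4$, the equation*
$$1-e^{-\sigma\lambda}=\sigma(\lambda-1)\tag{1}$$
*has a unique positive root $\lambda$. It satisfies $\lambda\ge2$, $\sigma\lambda(\lambda-1)\le2$, and $\sqrt{2/\sigma}\le\lambda\le\sqrt{2/\sigma}+1$.*

**TABLE 2:** The LT exponent.

| $\sigma$ | 0.01 | 0.1 | 0.2 | 0.4 | 0.75 |
|---|---|---|---|---|---|
| $1/\lambda$ | 0.069 | 0.207 | 0.283 | 0.381 | 0.489 |

### 2.2 Summary of Benefit Sampling

To generate a *hyperedge* $\mathcal E$, pick a source $v$ with probability $b(v)/\Gamma$ and collect the nodes that reach $v$ along live edges. By [2, Lemma 2], in both models,
$$\mathbb B_p(S)=\Gamma\Pr\nolimits_p[S\cap\mathcal E\ne\emptyset].\tag{2}$$

Under LT, the hyperedge is traced by a backward walk, which stops when it selects no edge or would repeat a node. For a simple backward path $P=(v_0,\dots,v_j)$, the walk begins with $P$ with probability
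$$\Pr\nolimits_p[P]=\frac{b(v_0)}\Gamma\prod_{e\in P}p_e .$$
Let $\mathcal P(S)$ be the set of such paths that meet $S$ exactly in their last node. Then
$$\mathbb B_p(S)=\Gamma\sum_{P\in\mathcal P(S)}\Pr\nolimits_p[P].\tag{3}$$

## 3 Approximation Algorithms

### 3.1 Reweighting for the LT Model

**Algorithm 1** Reweighting (LT)

1. Set $\tilde w_e=r_e\exp(\hat w_e/r_e-1)$ for every edge.
2. Run a CTVM solver, such as BCT, on $\tilde w$ and return its answer.

The new weights are valid because $\tilde w\le r$. They also satisfy $\mathbb E\ln\tilde w_e\ge\ln w_e$, so long paths are not systematically undervalued.

### 3.2 A Relaxation of Budgeted Max-Coverage

Under IC we need solutions that can be averaged. A *guess* is a pair $j=(T,\beta)$ with $T\subseteq V$, $|T|\le2$, $\beta\in\{0\}\cup\{c(v):v\in V\}$ and $c(T)+\beta\le B$. Let $Q_j$ be the set of $x\in[0,1]^V$ such that

- $x_v=1$ for $v\in T$;
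- $x_v=0$ for $v\notin T$ with $c(v)>\beta$;
- $\sum_vc(v)x_v\le B-\beta$.

A *plan* is a vector $z=(q_j,x_j)_j$ in which $q$ is a probability distribution on guesses and $x_j\in q_jQ_j$. Plans form a polytope. They have at most $D=n^4$ coordinates, all in $[0,1]$. Define
$$h(z,\mathcal E)=\sum_{j=(T,\beta)}\alpha_j(\mathcal E)\min\Big\{q_j,\sum_{v\in\mathcal E}x_{j,v}\Big\},\qquad H_p(z)=\mathbb E_p\,h(z,\mathcal E),$$
where $\alpha_j(\mathcal E)=1$ if $T$ meets $\mathcal E$, and $\alpha_j(\mathcal E)=1-1/e$ otherwise. The function $h$ is concave in $z$. It is nondecreasing and 1-Lipschitz in each coordinate, and it lies in $[0,1]$ on plans.

**Lemma 2.**

*(a) Some plan $z^*$ has $H_w(z^*)\ge(1-1/e)\mathsf{OPT}/\Gamma$.*

*(b) A polynomial-time procedure* Round *turns any plan $z$ into a random set $S$ with $c(S)\le B$ and $\Pr[S\cap\mathcal E\neq\emptyset]\ge h(z,\mathcal E)$ for every $\mathcal E\subseteq V$.*

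*(c) Given weights $p$ and $\epsilon'>0$, a procedure* Solve *returns in time $\mathrm{poly}(n,1/\epsilon')$ a random plan $Z$ with $\mathbb EH_p(Z)\ge\max_zH_p(z)-\epsilon'$.*

### 3.3 The Main Algorithm for the IC Model

Edges of weight 0 or 1 keep their weights, and we omit them from all vectors below. The vectors $g$ and $g'$ are standard Gaussian. The algorithm uses $\tau$ but does not use the intervals.

**Algorithm 2** Perturb and Average (IC)

1. Set $\epsilon'=\epsilon/(4n^4R^2)$ and $J=\lceil(D/\epsilon')^2\rceil$.
2. Independently for each edge, set $\chi_e=1$ with probability $\hat w_e$, and $\chi_e=-1$ otherwise.
3. Set $\zeta_e=\operatorname{logit}\hat w_e+\tau^2\chi_e+\tau g_e$.
4. For $i=1,\dots,J$, draw a fresh $g'$, set $\eta=\zeta+\tau g'$, and let $z^i$ be the output of Solve on the weights $s(\eta)$.
5. Return $\mathrm{Round}\big(\frac1J\sum_iz^i\big)$.

## 4 Approximation Analysis

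### 4.1 Guarantee under the LT Model

Put $Y_e=1-\hat w_e/r_e\in[0,\sigma]$ and $y_e=\mathbb EY_e=1-w_e/r_e$, so that $\hat w_e\le\tilde w_e=r_e\exp(-Y_e)$. The proof has two steps. First, a single random variable controls the overestimation of all seed sets. Second, the optimal set is unlikely to be much underestimated.

**Lemma 3.** *Let $p$ be $\tilde w$ or $\hat w$, and let $K\ge1$. There is a random variable $Z\ge0$ with $\mathbb EZ\le K^{1-\lambda}$ such that*
$$\mathbb B_p(S)\le K\,\mathbb B(S)+\Gamma Z\quad\text{for all }S\subseteq V.$$

*Proof.* Let $X_e=(p_e/r_e)(p_e/w_e)^{\lambda-1}$. Then $X_e\le \exp(-\lambda Y_e)(1-y_e)^{1-\lambda}$. Convexity, Eq. (1) and Bernoulli's inequality (using $\lambda\ge2$) give
$$\mathbb E\exp(-\lambda Y_e)\le1-\frac{y_e}\sigma(1-e^{-\sigma\lambda})=1-(\lambda-1)y_e\le(1-y_e)^{\lambda-1}.$$
Hence $\mathbb EX_e\le1$.

Call a path $P$ *inflated* if $\prod_{e\in P}p_e/w_e>K$. Call it *minimal* if it is inflated and no proper prefix is. Let $Z=\sum_{P\text{ minimal}}\Pr_p[P]$.

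In Eq. (3), the paths that are not inflated contribute at most $K\,\mathbb B(S)$. The inflated paths describe disjoint events, and on each of them the walk begins with a minimal path. They therefore contribute at most $\Gamma Z$.

Every minimal path satisfies
$$\Pr\nolimits_p[P]\le K^{1-\lambda}\Pr\nolimits_r[P]\prod_{e\in P}X_e .$$
Run a walk $W$ with weights $r$, independently of the noise. Let $M$ be the product of the $X_e$ along the first inflated prefix of $W$, or $0$ if there is none. Summing over minimal paths gives $\mathbb EZ\le K^{1-\lambda}\mathbb EM$.

For fixed $W$ the edges are distinct, so the partial products form a nonnegative supermartingale that starts at 1. The first inflated prefix is a stopping time. Thus $\mathbb EM\le1$. □

**Lemma 4.** *For $\delta\in(0,1)$, let $\Delta=\sqrt{2\sigma\ln R\,\ln(1/\delta)}+\sigma\ln(1/\delta)$. With probability at least $1-\delta$,*
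$$\mathbb B_{\tilde w}(S^*)\ge e^{-\Delta}\mathsf{OPT}\quad\text{and}\quad\mathbb B_{\hat w}(S^*)\ge e^{-3\Delta}R^{-2\sigma}\mathsf{OPT}.$$

**Theorem 1.** *Consider an LT instance of level $\sigma\le3/4$. Suppose that the solver is $\alpha$-approximate on the weights it receives, with probability at least $1-\delta$. Put $A=\alpha e^{-\Delta}\mathsf{OPT}$. With probability at least $1-3\delta$, Algorithm 1 returns $\hat S$ with*
$$\mathbb B(\hat S)\ge\Big(1-\frac1\lambda\Big)A\Big(\frac{\delta A}{\lambda\Gamma}\Big)^{1/(\lambda-1)}.\tag{4}$$
*For uniform benefits, this implies*
$$\mathbb B(\hat S)\ge\Big(1-\frac1\lambda\Big)A\Big(\frac\delta{\lambda n}\Big)^{1/\lambda}.\tag{5}$$
*If the solver is run directly on $\hat w$, both bounds hold with $A=\alpha e^{-3\Delta}R^{-2\sigma}\mathsf{OPT}$.*

*Proof.* Let $p$ be the weights given to the solver. By Lemma 4, $\mathbb B_p(\hat S)\ge A$ with probability at least $1-2\delta$.

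Apply Lemma 3 with $K=(\lambda\Gamma/(\delta A))^{1/(\lambda-1)}$. By Markov's inequality, $\Gamma Z\le A/\lambda$ with probability at least $1-\delta$. On both events, $A\le K\,\mathbb B(\hat S)+A/\lambda$, which is (4).

With uniform benefits, $\Gamma=n$. By (4) the set $\hat S$ is nonempty, so $\mathbb B(\hat S)\ge1$ and hence $\mathbb B(\hat S)\ge\mathbb B(\hat S)^{1-1/\lambda}$. Substituting (4) on the right gives (5). □

### 4.2 Guarantee under the IC Model

Assume $0<\tau\le1/4$. Let $\bar z(\eta)$ be the expected output of Solve on the weights $s(\eta)$, and let
$$a(\zeta)=\mathbb E_{g'}\,\bar z(\zeta+\tau g').$$
Given $\zeta$, the plan $a(\zeta)$ is the mean of each $z^i$. We evaluate it on a family of networks that runs from the true network to one that is correlated with $\zeta$.

The pairs $(\chi_e,\zeta_e)$ are independent across edges, and $\Pr[\chi_e=1]=w_e$. Let $f_e$ be the density of $\zeta_e$, and let $\psi_e(y)=\operatorname{logit}\Pr[\chi_e=1\mid\zeta_e=y]$. Appendix B.4 shows that $\psi_e$ is smooth and Lipschitz. For $t\in[0,1]$, define
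$$\pi_{e,t}(y)=s\big(t\psi_e(y)+\mu_e(t)\big),$$
where $\mu_e(t)$ is the unique number with $\mathbb E\pi_{e,t}(\zeta_e)=w_e$. By the implicit function theorem, $\mu_e$ is continuously differentiable. Note that $\pi_{e,0}\equiv w_e$ and $\mu_e(1)=0$. Put
$$\Phi(t)=\mathbb E\,H_{\pi_t(\zeta)}\big(a(\zeta)\big).$$
We need a lower bound on $\Phi(0)=\mathbb EH_w(a(\zeta))$. We start from the other end.

**Lemma 5.** $\Phi(1)\ge H_w(z^*)-\epsilon'$.

*Proof.* Declare $e$ live when $\chi_e=1$, and let $\mathcal E$ be the hyperedge of an independent source in this graph. Given $\zeta$, the edges are live independently with probabilities $\pi_1(\zeta)$. Let $\eta=\zeta+\tau g'$. By concavity,
$$\Phi(1)=\mathbb E\,h(a(\zeta),\mathcal E)\ge\mathbb E\,h(\bar z(\eta),\mathcal E).$$

Given $\theta=\operatorname{logit}\hat w_e$ and $\chi_e$, the variable $\eta_e$ is normal with mean $\theta+\tau^2\chi_e$ and variance $2\tau^2$. The odds of $\chi_e=1$ given $(\theta,\eta_e)$ are therefore $\exp(\theta)\exp(\eta_e-\theta)=\exp(\eta_e)$, whatever the value of $\theta$. So, given $\eta$, the edges are live independently with probabilities $s(\eta)$. By Lemma 2(c) and concavity,
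$$\mathbb E\,h(\bar z(\eta),\mathcal E)=\mathbb EH_{s(\eta)}(\bar z(\eta))\ge\mathbb EH_{s(\eta)}(z^*)-\epsilon'=\mathbb E\,h(z^*,\mathcal E)-\epsilon'.$$
Unconditionally, the edges are live independently with probabilities $w$. Hence $\mathbb E\,h(z^*,\mathcal E)=H_w(z^*)$. □

For fixed $t$, let $\rho_e=\pi_{e,t}(1-\pi_{e,t})f_e$. Differentiating $\mathbb E\pi_{e,t}(\zeta_e)=w_e$ in $t$ gives $\int(\psi_e+\mu_e')\rho_e=0$. Define
$$\kappa_e(y)=\frac1{\rho_e(y)}\int_y^\infty\big(\psi_e(u)+\mu_e'(t)\big)\rho_e(u)\,du .$$

**Lemma 6.** $0\le\kappa_e(y)\le5\tau^2$ *for all $e$, $t$ and $y$.*

The next lemma is the core of the analysis.

**Lemma 7.** *If $\Phi(1)>0$, then $\Phi(0)\ge\Phi(1)\,(\Phi(1)/D)^{4\tau}$.*

*Proof.* We may assume that $h$ is smooth in $z$. Indeed, replace $h(z,\mathcal E)$ by $\mathbb E_Uh(z+\nu U,\mathcal E)$, where $U$ has a smooth density supported in the unit cube, and let $\nu\downarrow0$ at the end. The replacement is concave, has partial derivatives in $[0,1]$, and is nonnegative at $z=0$. Therefore
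$$\sum_iz_i\,\partial_ih(z,\mathcal E)\le h(z,\mathcal E).\tag{6}$$
For small $\nu$ we have $\Phi\le2$. Also $\Phi(t)>0$ for all $t$, since every $\pi_{e,t}$ takes values in $(0,1)$.

Let $G_e(\zeta)$ be $\partial H_p(z)/\partial p_e$, evaluated at $p=\pi_t(\zeta)$ and $z=a(\zeta)$. Then
$$\Phi'(t)=\sum_e\mathbb E\big[\pi_{e,t}(1-\pi_{e,t})(\psi_e+\mu_e')\,G_e\big].$$
Integrate the $e$-th term by parts in $\zeta_e$. The boundary terms vanish, because $G_e$ is bounded and $\kappa_e\rho_e\to0$ at both ends. We obtain
$$\Phi'(t)=\sum_e\mathbb E\Big[\kappa_e\,\pi_{e,t}(1-\pi_{e,t})\frac{\partial G_e}{\partial\zeta_e}\Big].$$
Since $H_p$ is multilinear in $p$, the function $G_e$ depends on $\zeta_e$ only through $a(\zeta)$.

Fix $\zeta$. Let $\omega$ be the vector of live-edge indicators under $p=\pi_t(\zeta)$, and define
$$M_i=\mathbb E_p\,\partial_ih(a,\mathcal E),\qquad C_i=\mathbb E_p\big[(\omega-p)\,\partial_ih(a,\mathcal E)\big].$$
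The $e$-th entry of $C_i$ equals $p_e(1-p_e)\,\partial M_i/\partial p_e$. The chain rule, Lemma 6 and the Cauchy–Schwarz inequality give
$$|\Phi'(t)|=\Big|\mathbb E\sum_i\sum_e\kappa_e\frac{\partial a_i}{\partial\zeta_e}C_{i,e}\Big|\le5\tau^2\,\mathbb E\sum_i\|\nabla a_i\|\,\|C_i\|.$$

We have $\nabla a_i=\tau^{-1}\mathbb E_{g'}[g'\bar z_i(\zeta+\tau g')]$. Apply Lemma 9 (Appendix A) to $g'$ and to $\omega-p$:
$$\|\nabla a_i\|\le\frac{a_i}\tau\sqrt{2\ln\frac1{a_i}},\qquad\|C_i\|\le M_i\sqrt{\frac12\ln\frac1{M_i}}.$$
Put $u_i=a_iM_i$. By the AM–GM inequality, the product of these two bounds is at most $\frac{u_i}{2\tau}\ln\frac1{u_i}$.

By (6), $\mathbb E\sum_iu_i\le\Phi(t)$. The function $u\ln(1/u)$ is concave, and $u\ln(D/u)$ is increasing on $[0,2]$. Hence
$$|\Phi'(t)|\le\frac{5\tau}2\,\mathbb E\sum_iu_i\ln\frac1{u_i}\le\frac{5\tau}2\,\Phi(t)\ln\frac D{\Phi(t)}.$$
Thus $\ln\ln(D/\Phi)$ is $(5\tau/2)$-Lipschitz. For $\tau\le1/4$ we have $e^{5\tau/2}\le1+4\tau$. It follows that $\ln(D/\Phi(0))\le(1+4\tau)\ln(D/\Phi(1))$, which is the claim. □

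**Theorem 2.** *Consider an IC instance of level $0<\tau\le1/4$, with arbitrary costs, benefits and budget. Given $R\ge\Gamma/\mathsf{OPT}$ and $\epsilon\in(0,1/2)$, Algorithm 2 runs in time $\mathrm{poly}(n,R,1/\epsilon)$ and returns a feasible $\hat S$ with*
$$\mathbb E\,\mathbb B(\hat S)\ge(1-1/e-\epsilon)\,(2n^4R)^{-4\tau}\,\mathsf{OPT}.$$
*For $R=n$, the expected ratio is at least $(1-1/e-\epsilon)n^{-22\tau}$.*

*Proof.* Given $\zeta$, the average of the $z^i$ has expected $\ell_1$ distance at most $D/\sqrt J\le\epsilon'$ from $a(\zeta)$. By Eq. (2) and Lemma 2(b),
$$\mathbb E\,\mathbb B(\hat S)/\Gamma\ge\Phi(0)-\epsilon'.$$
By Lemmas 2(a) and 5, $\Phi(1)\ge(1-1/e)\mathsf{OPT}/\Gamma-\epsilon'\ge1/(2R)$. Lemma 7 now gives
$$\mathbb E\,\mathbb B(\hat S)/\Gamma\ge(2n^4R)^{-4\tau}(1-1/e)\mathsf{OPT}/\Gamma-2\epsilon'.$$
Finally, $2\epsilon'\le\epsilon(2n^4R)^{-4\tau}\mathsf{OPT}/\Gamma$ because $4\tau\le1$. The running time follows from Lemma 2. □

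## 5 Lower Bounds

### 5.1 The Hard Network

A *gadget* has $F$ audience nodes, namely a hub and $F-1$ followers. The hub points to each follower by an edge of exact weight 1. The gadget also has $N$ disjoint *chains*. Each chain is a directed path of $\ell$ noisy edges that starts at a *head*. Its last node points to the hub by an edge of exact weight $q$.

Benefits are uniform. If the edges of a chain have true weight $w$, then under both LT and IC,
$$Fq\,w^\ell\le\mathbb B(\{\text{head}\})\le\ell+1+Fq\,w^\ell.\tag{7}$$

One uniformly random chain is *good*, and the others are *decoys* with slightly smaller weights. All chains have the same intervals, so only the estimates carry information about the good one.

**Lemma 8.** *Let $\mathcal D^*$ and $\mathcal D$ be the laws of the estimates along a good chain and along a decoy, with likelihood ratio $\Lambda=d\mathcal D^*/d\mathcal D$. For every $K>0$, a randomized rule that selects at most $k$ chains includes the good one with probability at most $\Pr_{\mathcal D^*}[\Lambda>K]+kK/N$.*

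*Proof.* Let $\mathbb E_0$ denote expectation when all chains are decoys, and let $\Lambda_i$ be the likelihood ratio of chain $i$. The probability that the good chain is selected and has $\Lambda\le K$ equals
$$\frac1N\sum_i\mathbb E_0\big[\Lambda_i\,\mathbf 1\{\Lambda_i\le K,\ i\text{ is selected}\}\big]\le\frac{kK}N.\qquad□$$

### 5.2 The LT Model

**Theorem 3.** *Fix $\gamma\in(0,1)$. Let $n$ be sufficiently large and let $1/\ln^2n\le\sigma\le3/4$. For every algorithm, there is an $n$-node LT instance of level $\sigma$, with uniform benefits, costs in $\{1,2\}$ and budget 1, on which*
$$\Pr\big[\mathbb B(\hat S)>6\,n^{-(1-\gamma)/\lambda}\,\mathsf{OPT}\big]\le\frac{64}{\gamma^2\ln n}+e\,n^{-\gamma/4}.$$

*Proof.* Set
$$L=(1-\gamma)\ln n,\quad x=e^{-\sigma\lambda},\quad A=\frac L{\sigma\lambda(1-x)},\quad I=A(1-x+x\ln x)\ge0.$$
By Eq. (1), $1-x=\sigma(\lambda-1)$, and so $I=L-\sigma A$. By Lemma 1, $\sigma A=L/(\sigma\lambda(\lambda-1))\ge L/2$. Thus $I\le L/2$ and $A\le L/\sigma\le\ln^3n$.

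*The instance.* Use one gadget with
$$N=\lceil e^In^{\gamma/2}\rceil\le\sqrt n+1,\qquad\ell=\lceil n^{\gamma/4}\rceil,\qquad q=1/N,$$
and $F=n-N(\ell+1)\ge n/2$. Heads cost 1, and all other nodes cost 2.

Each chain edge has interval $[1-\sigma,1]$, and its estimate is one of the two endpoints. The estimate is low with probability $t=A/\ell$ on a decoy, and with probability $xt$ on the good chain. The true weights are therefore $1-\sigma t$ and $1-\sigma xt$.

*Decoys are poor.* We have $ne^{-\sigma A}/N\ge n^{\gamma/2}/2\ge\ell+1$. By (7), a decoy head has benefit at most $2ne^{-\sigma A}/N$. Since $A^2/\ell\to0$, the good head has benefit at least $ne^{-\sigma xA}/(3N)$. The quotient is at most
$$6e^{-\sigma(1-x)A}=6e^{-L/\lambda}=6\,n^{-(1-\gamma)/\lambda}.$$

*The good chain is hidden.* For large $n$, a chain with $j$ low estimates has
$$\ln\Lambda=j\ln x+(\ell-j)\ln\frac{1-xt}{1-t}\le-\sigma\lambda j+(1-x)A+1.$$
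Under $\mathcal D^*$, the count $j$ is binomial with mean $xA$. The right side therefore has mean $I+1$. Its variance is at most $\sigma\lambda^2\cdot\sigma A\le4L$, by Lemma 1.

Take $K=e^{I+1}n^{\gamma/4}$. Chebyshev's inequality gives $\Pr_{\mathcal D^*}[\Lambda>K]\le64/(\gamma^2\ln n)$. Also $K/N\le e\,n^{-\gamma/4}$. Lemma 8 with $k=1$ gives the claimed bound on average over the position of the good chain, and hence for some position. □

**Remark.** Since (7) also holds under IC, Theorem 3 applies to IC with intervals of *relative* width $\sigma$. Its exponent has order $\sqrt\sigma$. An exponent linear in the noise, as in Theorem 2, therefore requires a stricter measure of noise near weight 1, such as log-odds.

### 5.3 The IC Model

**Theorem 4.** *Let $n$ be sufficiently large and let $0<\tau\le1$. For every algorithm, there is an $n$-node IC instance of level $\tau$, with uniform benefits, two cost values and every node affordable, on which*
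$$\mathbb E\,\mathbb B(\hat S)\le\big(n^{-\tau/25}+6n^{-1/7}\big)\mathsf{OPT}.$$

*Proof.* Let $\ell=\lfloor\frac17\log_2n\rfloor$. Take $k=4^\ell$ independent gadgets with $F=8^\ell$, $N=16^\ell$ and $q=1$. They have at most $2^{7\ell}$ nodes in total, and we pad with isolated nodes. Heads cost 1, all other nodes cost $k$, and the budget is $k$.

Let $d=\tanh(\tau/2)\ge0.46\tau$. Chain edges have interval $[\frac{1-d}2,\frac12]$, whose log-odds width is $\tau$. On a good chain, every weight and every estimate is $\frac12$. On a decoy, each estimate is a uniformly random endpoint, so the true weight is $\frac12(1-\frac d2)$. Choosing all good heads shows that $\mathsf{OPT}\ge kF2^{-\ell}$.

A feasible set that contains a node other than a head is a singleton. Its benefit is at most $2F\le2\cdot2^{-\ell}\mathsf{OPT}$. Every other feasible set consists of at most $k$ heads. If $X$ of them are good, then (7) and subadditivity bound its ratio by
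$$(\ell+1)4^{-\ell}+(1-d/2)^\ell+X/k .$$

Here $\Lambda\le2^\ell$ always. Apply Lemma 8 to each gadget, treating the other gadgets as internal randomness. This gives $\mathbb EX/k\le k2^\ell/N=2^{-\ell}$.

The expected ratio is thus at most $(1-d/2)^\ell+3\cdot2^{-\ell}$ for some placement of the good chains. For large $n$ we have $\ell\ge0.2\ln n$ and $2^{-\ell}\le2n^{-1/7}$, and the claim follows. □

### 5.4 Comparison of the Bounds

**Corollary 1.**

*(i) Consider LT with uniform benefits and $\sigma\le3/4$. For fixed $\sigma$, the ratio $n^{-1/\lambda-o(1)}$ is attainable with probability $1-o(1)$, and no smaller exponent is attainable with constant probability. If $\sigma$ varies with $n$, a constant ratio is attainable with probability $2/3$ if and only if $\sigma=O(1/\ln^2n)$.*

*(ii) Consider IC with $\mathsf{OPT}\ge\Gamma/n$ and $\tau\le1/4$. For large $n$, the best expected ratio lies between $(1-1/e-\epsilon)n^{-22\tau}$ and $7n^{-\tau/25}$. It is bounded below by a positive constant if and only if $\tau=O(1/\ln n)$.*

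*Proof.* For (i), use (5) with $R=n$, $\delta=1/\ln n$ and a constant-factor solver. Compare it with Theorem 3 for arbitrarily small $\gamma$, noting that $1/\lambda=\Theta(\sqrt\sigma)$. Part (ii) combines Theorems 2 and 4. □

## 6 Conclusion

The robustness observed in [2] cannot be guaranteed for CTVM: any fixed level of unbiased noise forces a polynomial loss on every algorithm. We found the exact exponent under LT, and its order under IC with noise measured in log-odds.

Several questions remain open. Our lower bounds use non-uniform costs, so they do not settle unit-cost IM. Under IC, we do not know the exact exponent, and we have no matching algorithm for purely relative noise on weights near 1. The IC guarantee holds in expectation, and Algorithm 2 is polynomial but far from practical. We do not know whether BCT achieves an exponent $O(\tau)$ without averaging.

## Appendix A: Two Probabilistic Inequalities

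We use Bernstein's inequality [19] in the following form. Suppose that independent variables lie in $[0,\sigma]$ and have total variance at most $v$. Then their sum exceeds its mean by more than $\sqrt{2vx}+\sigma x$ with probability at most $e^{-x}$.

The second tool is the level-1 inequality (cf. [17]).

**Lemma 9.** *Let $X$ be a random vector with $\mathbb E\exp\langle u,X\rangle\le\exp(v\|u\|^2/2)$ for all $u$. Let $Y\in[0,1]$ be a random variable with mean $y$. Then $\|\mathbb E[XY]\|\le y\sqrt{2v\ln(1/y)}$, where the right side is 0 if $y=0$.*

*Proof.* Assume $y>0$ and put $\xi=\mathbb E[XY]/y$. Jensen's inequality for the measure with density $Y/y$ gives
$$\exp\langle u,\xi\rangle\le\mathbb E[Y\exp\langle u,X\rangle]/y\le\exp(v\|u\|^2/2)/y.$$
Take $u=\xi/v$. □

The hypothesis holds with $v=1$ for a standard Gaussian vector. By Hoeffding's lemma, it holds with $v=1/4$ for a vector of independent centered indicators.

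## Appendix B: Proofs of Lemmas

### B.1 Proof of Lemma 1

With $y=\sigma\lambda$, Eq. (1) reads $y-1+e^{-y}=\sigma$. The left side increases from 0 to infinity on $[0,\infty)$, so the positive root is unique.

By convexity and $e^{-3/2}<1/4$, we have $e^{-2\sigma}\le1-\sigma$ on $[0,3/4]$. So the left side is at most $\sigma$ at $y=2\sigma$, and $\lambda\ge2$.

For $y\ge0$ we have $\frac{y^2}{2+y}\le y-1+e^{-y}\le\frac{y^2}2$. The first inequality gives $\sigma\lambda(\lambda-1)\le2$, and hence $\lambda-1\le\sqrt{2/\sigma}$. The second gives $\lambda\ge\sqrt{2/\sigma}$. □

### B.2 Proof of Lemma 2

(a) If $|S^*|\le2$, put all mass on the guess $(S^*,0)$ and use the indicator vector of $S^*$.

Otherwise, let $U$ consist of the three most expensive nodes of $S^*$. Choose $u\in U$ to minimize $d=\mathbb B(U)-\mathbb B(U\setminus\{u\})$, and let $T=U\setminus\{u\}$. Submodularity gives $\mathbb B(T)\ge2d$ and $\mathbb B(S^*\setminus\{u\})\ge\mathsf{OPT}-d$. The indicator of $S^*\setminus\{u\}$ lies in $Q_{(T,c(u))}$. The plan concentrated on this guess and this vector has
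$$\Gamma H_w(z^*)=\Big(1-\frac1e\Big)\mathbb B(S^*\setminus\{u\})+\frac{\mathbb B(T)}e\ge\Big(1-\frac1e\Big)\mathsf{OPT}+\Big(\frac3e-1\Big)d.$$
The last term is nonnegative.

(b) Draw $j=(T,\beta)$ with probability $q_j$ and set $x=x_j/q_j$. Raise the coordinates of cost zero to 1.

While two coordinates $u,v$ are fractional, consider the maximal segment in $[0,1]^V$ through $x$ in the direction $\mathbf 1_u/c(u)-\mathbf 1_v/c(v)$. Move to one of its endpoints at random, preserving the mean. This keeps the cost fixed and makes another coordinate integral. At most one fractional coordinate remains. Its cost is at most $\beta$, so rounding it up respects the budget.

The function $1-\prod_{v\in\mathcal E}(1-x_v)$ is monotone, and it is convex along each such segment. So its expectation never decreases. Initially it equals 1 if $T$ meets $\mathcal E$, and in all cases it is at least $(1-1/e)\min\{1,\sum_{v\in\mathcal E}x_v\}$. Averaging over $j$ proves the claim.

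(c) Draw $O(D\epsilon'^{-2}\ln(D/\epsilon'))$ hyperedges under $p$, and maximize the empirical mean of $h$ over plans. This is a linear program.

The plans have an $(\epsilon'/8)$-net in $\ell_1$ of size at most $(1+8D/\epsilon')^D$. By Hoeffding's inequality, with probability at least $1-\epsilon'/4$ every net point is estimated within $\epsilon'/8$. On this event, every plan is estimated within $3\epsilon'/8$. The expected loss is therefore at most $3\epsilon'/4+\epsilon'/4=\epsilon'$. □

### B.3 Proof of Lemma 4

Draw $P\in\mathcal P(S^*)$ with probability $\Gamma\Pr_w[P]/\mathsf{OPT}$, and let $\phi_e=\Pr[e\in P]$. For any positive valid weights $p$, Eq. (3) and Jensen's inequality give
$$\ln\frac{\mathbb B_p(S^*)}{\mathsf{OPT}}=\ln\mathbb E_P\prod_{e\in P}\frac{p_e}{w_e}\ge\sum_e\phi_e\ln\frac{p_e}{w_e}.\tag{8}$$

Take $p=r$. Since $\ln(r_e/w_e)\ge y_e$ and $\mathbb B_r(S^*)\le\Gamma$, we get $\sum_e\phi_ey_e\le\ln R$. The independent variables $\phi_eY_e\in[0,\sigma]$ therefore have total variance at most $\sigma\ln R$. By Bernstein's inequality, with probability at least $1-\delta$,
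$$\sum_e\phi_e(Y_e-y_e)\le\Delta.$$

The first claim now follows from (8) and $\ln(\tilde w_e/w_e)\ge y_e-Y_e$.

For the second claim, $Y_e\le\sigma\le3/4$ gives $\ln(1-Y_e)\ge-Y_e-2\sigma Y_e$. So for $p=\hat w$, the right side of (8) is at least $-\Delta-2\sigma(\ln R+\Delta)\ge-3\Delta-2\sigma\ln R$. □

### B.4 Proof of Lemma 6

Drop the index $e$, and let $\theta=\operatorname{logit}\hat w$. Define
$$K(u)=\ln\mathbb E\,\frac{\exp(u\theta-\theta^2/(2\tau^2))}{1+\exp\theta}.$$
Then $K''(u)$ is the variance of $\theta$ under a tilted law. Since $\theta$ lies in an interval of length $\tau$, we have $0\le K''\le\tau^2/4$.

Let $A_\pm(y)$ be the joint density of $\zeta=y$ and $\chi=\pm1$. Expanding the Gaussian densities gives, with a common constant $C$,
$$\ln A_+(y)=C+y-\frac{y^2}{2\tau^2}+K\Big(\frac y{\tau^2}\Big),\qquad\ln A_-(y)=C-y-\frac{y^2}{2\tau^2}+K\Big(\frac y{\tau^2}+1\Big).$$
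Since $\psi=\ln A_+-\ln A_-$, it follows that
$$(\ln A_\pm)''\le-\frac3{4\tau^2},\qquad\frac74\le\psi'\le2,\qquad|\psi''|\le\frac1{4\tau^2}.$$

We have $f=A_++A_-$ and $\pi_1=A_+/f$. Therefore
$$(\ln f)''=\pi_1(\ln A_+)''+(1-\pi_1)(\ln A_-)''+\pi_1(1-\pi_1)\psi'^2\le1-\frac3{4\tau^2}.$$
The function $\ln(s(1-s))$ is concave, and its derivative lies in $[-1,1]$. So $(\ln(\pi_t(1-\pi_t)))''\le|\psi''|$. For $\tau\le1/4$, these bounds give
$$(\ln\rho)''\le1-\frac1{2\tau^2}\le-\frac2{5\tau^2}.$$

Rescale $\rho$ to be the density of a random variable $X$, which does not change $\kappa$. Since $\mu'=-\mathbb E\psi(X)$ and $\mathbb E(\ln\rho)'(X)=0$,
$$\kappa(y)\rho(y)=\operatorname{Cov}\big(\psi(X),\mathbf 1\{X>y\}\big),\qquad\rho(y)=\operatorname{Cov}\big(-(\ln\rho)'(X),\mathbf 1\{X>y\}\big).$$
Both $\psi$ and $-5\tau^2(\ln\rho)'-\psi$ are nondecreasing, and two nondecreasing functions of $X$ have nonnegative covariance. Hence $0\le\kappa\rho\le5\tau^2\rho$. □
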